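\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mS}{\mathbb{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\title{A sharp tolerance threshold for optimality conditions of\\ random homogeneous polynomials on the unit sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a generic homogeneous polynomial on the sphere, the first and second order necessary conditions imply local minimality (Huang, Optimization Letters, 2023). We determine how accurately the two conditions must hold for this implication to survive, when the objective is a Gaussian (Kostlan) form of fixed degree $d\ge 3$ in $n\to\infty$ variables. Let $\theta=\frac12\log(d-1)-\frac{d-2}{d}$, and let the tolerance be $e^{-an}$. The following statements hold with probability tending to one. If $a>\theta$, every point that passes both tests is exponentially close to a local minimizer. If $0<a<\theta$, exponentially many points pass both tests although their distance from all critical points is bounded below independently of $n$. Moreover, the objective lies at distance $e^{-(\theta+o(1))n}$ from the forms for which the exact implication fails, and the least Hessian eigenvalue over its local minimizers is $e^{-(\theta/2+o(1))n}$.
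\end{abstract}

\section{Introduction}

Let $f$ be a real homogeneous polynomial (a form) of degree $d$ in $n$ variables, and let $\mS^{n-1}$ be the unit sphere of $\mR^n$. This note concerns the problem
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
\min & f(x)\\
\mathit{s.t.} & x\in\mS^{n-1}.
\end{array}\right.
\end{equation}
Its optimality conditions involve the gradient and the Hessian along the sphere,
\[
g_f(x):=\nabla f(x)-d\,f(x)\,x,\qquad
H_f(x):=\big(\nabla^2f(x)-d\,f(x)I\big)\big|_{x^\perp},
\]
where $x^\perp$ is the tangent space at $x$ and the restriction is that of a quadratic form. A feasible point satisfies the first order necessary condition (FONC) if $g_f(x)=0$. Such a point is called a second order necessary condition (SONC) point if $H_f(x)\succeq0$, and a second order sufficient condition (SOSC) point if $H_f(x)\succ0$. Local minimizers are SONC points, and SOSC points are local minimizers.

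Answering a question of Lasserre \cite{Las22}, Huang \cite{Hua23} constructed a nonzero polynomial $\phi$ in the coefficients of $f$ such that the SONC and SOSC points coincide whenever $\phi(f)\neq0$; see also Hu \cite{Hu21}. So the two necessary conditions characterize the local minimizers of a generic form. Lasserre \cite{Las26} has since used this fact to study forms without spurious local minima, and Huang \cite{Hua26} has bounded the exact order of the Moment-SOS hierarchy in terms of parameters that include the SOSC constant at the global minimizers.

Local methods stop when the necessary conditions hold approximately. With the usual scaling \cite{NP06}, we call $x\in\mS^{n-1}$ an \emph{$\eps$-SONC point} if
\[
\|g_f(x)\|\le\eps,\qquad H_f(x)\succeq-\sqrt\eps\,I .
\]
One would like to strengthen Huang's theorem so that, for most forms, every $\eps$-SONC point is near a local minimizer when $\eps$ is an inverse polynomial in $n$. This is a version of the strict saddle property \cite{GHJY15}, and it is true for $d=2$.

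We show that it is false for every $d\ge3$, and we find the tolerance at which it becomes true. By a \emph{random form} we mean the Kostlan form
\begin{equation}\label{model}
f(x)=n^{-1/2}\sum_{i_1,\dots,i_d=1}^n \xi_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}
\end{equation}
with independent standard normal $\xi_{i_1\dots i_d}$. The degree $d\ge 3$ is fixed, and ``with high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. Put
\begin{equation}\label{theta}
\theta:=\frac12\log(d-1)-\frac{d-2}{d}>0,\qquad \eps:=e^{-an}.
\end{equation}
If $a>\theta$, then w.h.p.\ every $\eps$-SONC point is within $\sqrt\eps$ of a local minimizer. If $0<a<\theta$, then w.h.p.\ there are exponentially many points with $\|g_f(x)\|\le\eps$ and $H_f(x)\succ0$ that have no FONC point at all within a distance $c=c(d,a)>0$ (Theorem~\ref{main}). We also determine two measures of how robustly the exact theorem holds,
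\begin{align*}
\gamma(f)&:=\min\{\lambda_{\min}(H_f(x)) : x\text{ is an SONC point of }f\},\\
\rho(f)&:=\inf\{\|q\| : f+q\text{ has an SONC point that is not a local minimizer}\},
\end{align*}
where $q$ ranges over forms of degree $d$ and $\|q\|$ is the Bombieri norm. Huang's theorem implies that both are positive almost surely. Corollary~\ref{cor} shows that w.h.p.
\[
\gamma(f)=e^{-(\theta/2+o(1))n},\qquad \rho(f)=e^{-(\theta+o(1))n}.
\]
Thus, however the polynomial $\phi$ is chosen, most forms are exponentially close to its zero set. For comparison, the degree $n(n-1)(d-1)^{n-1}$ of the eigendiscriminant \cite{ASS17} and the volume bound for tubes \cite{BCL08} give $\rho(f)\ge(d-1)^{-n-o(n)}$ w.h.p., and no upper bound. For cubics that estimate has exponent $\log 2$, while $\theta=0.0132\ldots$.

The closest earlier results come from spin glass theory, where \eqref{model} is the pure spherical model. Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC13} proved that the expected number of local minimizers is $e^{(\theta+o(1))n}$, so the constant $\theta$ is theirs. Subag \cite{Sub17} proved, by a second moment computation, that the number of low-lying critical points concentrates. Points whose least Hessian eigenvalue is $o(1)$ are studied under the name of marginal optima; see \cite{KD24,Sel24}. To our knowledge, these works treat neither exponentially small eigenvalues nor approximate minimizers that are far from all critical points.

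We use Subag's method and his two-point density. As in the weighted second moment method of \cite{AP04}, we count points with weights. Ours contain the inverse of the Hessian determinant, which removes the determinants from the Kac--Rice formula. They also contain a likelihood ratio of the kind used in \cite{MRZ17}, which selects minimizers with a single flat direction and a large cubic term along it. A monotonicity property of the conditional Hessians then controls exponentially small eigenvalues without any local eigenvalue statistics.

Section~\ref{sec2} collects the tools. Section~\ref{sec3} proves the results and ends with the case $d=2$.

\section{Preliminaries}\label{sec2}

We first fix notation for forms. Throughout, $n$ is large, constants in $O(\cdot)$ do not depend on $n$, and
\[
\sigma:=\sqrt{d(d-1)},\qquad s_0:=2\sigma/d<2 .
\]
Write $f(x)=T_f(x,\dots,x)$ with $T_f$ a symmetric tensor. The Bombieri inner product $\langle f,p\rangle$ is the Euclidean inner product of $T_f$ and $T_p$, and the random form \eqref{model} has density proportional to $e^{-n\|f\|^2/2}$. Let $\ell_u(z):=u^Tz$. Then $\langle f,\ell_{u_1}\cdots\ell_{u_d}\rangle=T_f(u_1,\dots,u_d)$. For $x\in\mS^{n-1}$ and $v,w\in x^\perp$,
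\begin{equation}\label{ip}
\langle\ell_x^{d-j}\ell_v^j,\ \ell_x^{d-k}\ell_w^k\rangle=\delta_{jk}\binom dj^{-1}(v^Tw)^j .
\end{equation}

Let $\|f\|_*\le\|f\|$ be the maximum of $|T_f(u_1,\dots,u_d)|$ over unit vectors. It is at most twice the maximum over a $\frac1{2d}$-net of the sphere, and there is such a net with at most $(1+4d)^n$ points. By a union bound, we can fix $L=L(d)$ such that a random form satisfies
\begin{equation}\label{L}
\mathbb P\big(\|f\|_*>L-6\big)\le e^{-n}.
\end{equation}

Let $W_f(x):=\nabla^2f(x)|_{x^\perp}$, and let $\tau_f(x,v):=\nabla^3f(x)[v,v,v]$ for $v\in x^\perp$. Denote the eigenvalues of $H_f(x)$ by $\lambda_1(x)\le\dots\le\lambda_{n-1}(x)$ and those of $W_f(x)/\sigma$ by $\mu_1\le\dots\le\mu_{n-1}$, so that
\begin{equation}\label{shift}
\lambda_i(x)=\sigma\mu_i-d\,f(x).
\end{equation}
Near $x$ we use the chart $x(u):=(x+u)/\|x+u\|$, $u\in x^\perp$, and put $\psi_f(u):=f(x(u))$. Then $\nabla\psi_f(0)=g_f(x)$ and $\nabla^2\psi_f(0)=H_f(x)$. At an FONC point, $\nabla^3\psi_f(0)[v,v,v]=\tau_f(x,v)$.

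Suppose $\|f\|_*\le L$. Then the derivatives of $f$ and $\psi_f$ of each fixed order are $O(1)$ in operator norm on the unit ball. The functions $\lambda_i$ are $O(1)$-Lipschitz by Weyl's inequality, since a rotation at distance $\|x-y\|$ from the identity carries $x^\perp$ to $y^\perp$. The derivative of $g_f$ in a direction $u\in x^\perp$ is $H_f(x)u-(g_f(x)^Tu)x$, so
\begin{equation}\label{gradexp}
\|g_f(x(u))\|\le2\|g_f(x)\|+\|H_f(x)u\|+O(\|u\|^2),\qquad\|u\|\le1 .
\end{equation}

Let $J_x:=\{\ell_x^{d-1}\ell_u:u\in\mR^n\}$, and let $f^x$ be the orthogonal projection of $f$ onto $J_x^\perp$. Then $f=f(x)\ell_x^d+\ell_x^{d-1}\ell_{g_f(x)}+f^x$, and $W_f(x)$ and $\tau_f(x,\cdot)$ depend only on $f^x$. By a GOE matrix we mean a symmetric matrix of size $n-1$ whose entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ off it. The next statement follows from \eqref{ip}.

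\begin{prop}[cf.\ \cite{ABC13}, Lemma 3.2]\label{onepoint}
For a random form $f$ and a fixed $x\in\mS^{n-1}$, the variables $f(x)$, $g_f(x)$, $f^x$ are independent, and so are $W_f(x)$, $\tau_f(x,\cdot)$. Moreover, $f(x)\sim N(0,1/n)$, $g_f(x)\sim N(0,\frac dnI)$, $W_f(x)/\sigma$ is a GOE matrix, and $\tau_f(x,v)$ is centered with variance $O(1/n)$ for each unit $v\in x^\perp$.
\end{prop}

Let $N_n:=\operatorname{vol}(\mS^{n-1})(\frac{n}{2\pi d})^{(n-1)/2}$ be the volume of the sphere times the density of $g_f(x)$ at $0$. Stirling's formula gives $N_n=(e/d)^{n/2}e^{o(n)}$, and hence
\begin{equation}\label{Nn}
N_n\,\sigma^n\,e^{n(1-s_0^2)/2}=e^{(\theta+o(1))n}.
\end{equation}
Let $\mu_{sc}$ be the semicircle law on $[-2,2]$ and let $\Omega(t):=\int\log|s-t|\dd\mu_{sc}(s)$. This function is continuous, $\Omega(-2)=\frac12$, and $-1<\Omega'(t)<0$ for $t<-2$; see \cite[(2.4)]{Sub17}.

\begin{thm}[\cite{BG97,BN11}]\label{rmt}
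Let $M$ be a GOE matrix.
\begin{itemize}
\item[(i)] For each weak neighborhood of $\mu_{sc}$ there is $c>0$ such that the empirical spectral measure of $M$ lies outside it with probability at most $e^{-cn^2}$.
\item[(ii)] The extreme eigenvalues of $M$ tend to $\pm2$ in probability. For fixed $\beta>0$ and a unit vector $v$, the least eigenvalue of $M-(1+\beta)vv^T$ tends to $-2-\beta^2/(1+\beta)$ in probability.
\end{itemize}
\end{thm}

The last tool is the Kac--Rice formula. In our finite dimensional setting it is the coarea formula for the two projections of the manifold $\{(f,x):g_f(x)=0\}$, so it holds with Borel weights.

\begin{thm}[cf.\ \cite{AW09}, Chapter 6]\label{KR}
Let $\omega(f,x)\ge0$ be a Borel function that vanishes when $H_f(x)$ is singular. For a random form $f$,
\[
\E\sum_{x:\,g_f(x)=0}\omega(f,x)=\int_{\mS^{n-1}}D_x\,\E\big[\omega(f,x)\,|\det H_f(x)|\ \big|\ g_f(x)=0\big]\dd x,
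\]
where $D_x$ is the density of $g_f(x)$ at $0$. The same formula holds for sums over pairs $(x,y)$ of FONC points at which $(g_f(x),g_f(y))$ is a nondegenerate Gaussian vector, with its joint density and the product of the two determinants.
\end{thm}

\section{Main result}\label{sec3}

We begin with the positive half of the theorem. Call $x\in\mS^{n-1}$ \emph{$\eps$-degenerate} if $\|g_f(x)\|\le\eps$ and $|\lambda_1(x)|\le\sqrt\eps$. Let $\mathcal M_\eps$ be the largest number of such points at mutual distances at least $\sqrt\eps$.

\begin{lemma}\label{first}
Fix $a>0$ and let $\eps=e^{-an}$. For a random form $f$,
\[
\E\big[\mathcal M_\eps\,\one\{\|f\|_*\le L\}\big]\le e^{(\theta-a+o(1))n}.
\]
\end{lemma}

\begin{proof}
Put $\eta:=n\sqrt\eps$, $\Delta(x):=\prod_i(\lambda_i(x)^2+\eta^2)^{1/2}$ and
\[
\mathcal I:=\int_{\mS^{n-1}}\frac{e^{-\|g_f(x)\|^2/(2\eps^2)}}{(2\pi\eps^2)^{(n-1)/2}}\,\Delta(x)\,\one\{|\lambda_1(x)|\le\eta,\ \|W_f(x)\|\le d^2L\}\dd x .
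\]
Suppose $\|f\|_*\le L$, so that $\|W_f\|\le d^2L$ everywhere, and let $x$ be $\eps$-degenerate. Let $B:=(H_f(x)^2+\eta^2I)^{1/2}$ and $U:=\{u\in x^\perp:\|Bu\|\le2\sqrt n\,\eps\}$. For $u\in U$ we have $\|u\|\le2\sqrt{\eps/n}$. By \eqref{gradexp}, $\|g_f(x(u))\|\le\|Bu\|+3\eps$, whence
\[
\frac{\|g_f(x(u))\|^2}{2\eps^2}\le\frac{\|Bu\|^2}{2\eps^2}+6\sqrt n+5 .
\]
Each $\lambda_i$ changes by $O(\eta n^{-3/2})$ from $x$ to $x(u)$, and $\lambda\mapsto\frac12\log(\lambda^2+\eta^2)$ is $\eta^{-1}$-Lipschitz. So $|\lambda_1(x(u))|\le\eta$ and $\Delta(x(u))\ge\frac12\det B$. The chart has Jacobian $(1+\|u\|^2)^{-n/2}\ge\frac12$. Substitute $u'=Bu/\eps$, and note that the ball of radius $2\sqrt n$ has standard Gaussian measure at least $\frac34$. It follows that $x(U)$ contributes at least $e^{-7\sqrt n}$ to $\mathcal I$. These sets are disjoint for points at distance at least $\sqrt\eps$, so $\mathcal M_\eps\le e^{7\sqrt n}\,\mathcal I$.

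We now bound $\E\mathcal I$ by Proposition~\ref{onepoint}. The Gaussian factor in $\mathcal I$ has expectation at most the density of $g_f(x)$ at $0$. Fix $W_f(x)$ with $\|W_f(x)\|\le d^2L$. By \eqref{shift}, the condition $|\lambda_1(x)|\le\eta$ confines $f(x)$ to an interval of length $2\eta/d$, on which its density is at most $\exp(-n\frac{d-1}{2d}\mu_1^2+o(n))$. On this interval, $\Delta(x)\le2\eta\prod_{i\ge2}(\sigma(\mu_i-\mu_1)+2\eta)$. Hence, for each fixed $\delta>0$,
\[
\E\mathcal I\le e^{o(n)}\eta^2N_n\sigma^n\,\E\Big[e^{-n\frac{d-1}{2d}\mu_1^2}\prod_{i\ge2}(\mu_i-\mu_1+\delta)\,\one\{\|W_f(x)\|\le d^2L\}\Big].
\]
Given $\delta'>0$, Dini's theorem provides $\delta$ such that $\int\log(|s-t|+\delta)\dd\mu_{sc}(s)\le\Omega(t)+\delta'$ for $|t|\le d^2L$. By Theorem~\ref{rmt}(i), we may assume that $\mu_1\le-2+\delta'$ and that the product is at most $e^{n(\Omega(\mu_1)+2\delta')}$. Indeed, the exceptional event has probability at most $e^{-cn^2}$, and the integrand is at most $e^{O(n)}$.

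The function $\Omega(t)-\frac{d-1}{2d}t^2$ increases on $(-\infty,-2]$ and equals $(1-s_0^2)/2$ at $t=-2$. Letting $\delta'\to0$ and using \eqref{Nn}, we get $\E\mathcal I\le\eta^2e^{(\theta+o(1))n}=e^{(\theta-a+o(1))n}$.
\end{proof}

The negative half comes from local minimizers that are about to merge with a saddle point. The next lemma is deterministic. The second form $p$ in it is a direction of perturbation that makes both critical points disappear.

\begin{lemma}\label{fold}
For every $\kappa>0$ there are $c,\eta_0>0$, depending only on $d$ and $\kappa$, with the following property. Suppose $0<\eta\le\eta_0$, $\|f\|_*\le L$, $\|p\|_*\le L$ and $g_f(x)=0$. Suppose also that, for a unit eigenvector $v_1$ of $H_f(x)$ belonging to $\lambda_1(x)$,
\[
\eta\le\lambda_1(x)\le2\eta,\qquad\lambda_2(x)\ge\kappa,\qquad\tau_f(x,v_1)\ge\kappa,\qquad v_1^Tg_p(x)\ge\kappa .
\]
Then:
\begin{itemize}
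\item[(i)] for $\zeta=17\eta^2/\kappa^2$, the form $f+\zeta p$ has no FONC point within distance $c$ of $x$;
\item[(ii)] $f$ has no SONC point other than $x$ within distance $c$ of $x$;
\item[(iii)] $\rho(f)\le\eta^2/c$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_1(x)$, $\tau=\tau_f(x,v_1)$ and $\xi=v_1^Tg_p(x)$. Here the constants in $O(\cdot)$ depend only on $d$ and $\kappa$. Let $c_1$ be small and $0\le\zeta\le c_1$. Suppose that $u=tv_1+w$, with $w\perp v_1$ and $\|u\|\le c_1$, is a critical point of $\psi_f+\zeta\psi_p$. The part of the gradient orthogonal to $v_1$ gives $\kappa\|w\|=O(\|u\|^2+\zeta)$. Hence both $\|w\|$ and $\|u\|^2$ are $O(t^2+\zeta)$. The part along $v_1$ then gives
\begin{equation}\label{foldeq}
0=\lambda t+\tfrac12\tau t^2+\zeta\xi+O\big(c_1(t^2+\zeta)\big).
\end{equation}

(i) For small $c_1$, the right side of \eqref{foldeq} is at least
\[
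-2\eta|t|+\tfrac\kappa4(t^2+\zeta)\ge-4\eta^2/\kappa+\kappa\zeta/4 .
\]
This is positive for $\zeta=17\eta^2/\kappa^2$, so no such $u$ exists.

(ii) Let $\zeta=0$ and $u\ne0$. Then $t\ne0$, and \eqref{foldeq} reads $\lambda=-\frac12\tau t+O(c_1|t|)$. Since $\lambda>0$, we have $t<0$. Therefore
\[
v_1^T\nabla^2\psi_f(u)v_1=\lambda+\tau t+O(t^2)=\tfrac12\tau t+O(c_1|t|)<0,
\]
and $x(u)$ is not an SONC point.

(iii) Let $z(t):=x\cos t+v_1\sin t$. Then
\[
z'(t)^TH_f(z(t))z'(t)=(f\circ z)''(t)=\lambda+\tau t+O(t^2),
\]
which is negative at $t=-2\lambda/\tau$ when $\eta_0$ is small. By continuity, $\lambda_1(z)=0$ at some $z=z(t)$ with $t=O(\eta)$. By \eqref{gradexp}, $\|g_f(z)\|=O(\eta^2)$. Subtracting $\ell_z^{d-1}\ell_{g_f(z)}$ from $f$ leaves the Hessian $H_f(z)$ unchanged and makes $z$ an SONC point. Let $v$ be a unit vector in the kernel of that Hessian. After adding an arbitrarily small multiple of $\ell_z^{d-3}\ell_v^3$, the third derivative along $v$ is nonzero. Then $z$ is still an SONC point, but not a local minimizer. The total perturbation has norm $O(\eta^2)$.
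\end{proof}

To find such points in a random form, we need its joint law at two points $x,y\in\mS^{n-1}$ with $r:=x^Ty\in(-1,1)$. A form in $J_x\cap J_y$ is divisible by $\ell_x^{d-1}\ell_y^{d-1}$, so it is zero because $d\ge3$. Hence the Gaussian vector $(f(x),g_f(x),f(y),g_f(y))$ is nondegenerate. Given that it equals $(s,0,t,0)$, the form $f$ is distributed as
\[
P_{s,t}+\bar f .
\]
Here $P_{s,t}$ is the unique form in $J_x+J_y$ with these values and gradients, and $\bar f$ is the projection of a random form onto $(J_x+J_y)^\perp$. Let $\mathcal R(s,t)$ be the density of the vector at $(s,0,t,0)$, divided by the product of the densities of $(f(x),g_f(x))$ at $(s,0)$ and of $(f(y),g_f(y))$ at $(t,0)$.

The covariance computations in the next proof are equivalent to those in \cite[Lemmas 12 and 13]{Sub17}, and part (ii) replaces the case of \cite[Lemma 7]{Sub17} that we need. Part (iv) is the step that handles exponentially small eigenvalues.

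\begin{lemma}\label{two}
There are continuous functions $k>0$, $b>0$ and $R_\pm<1$ on $(-1,1)$, depending only on $d$, with $k(0)=1$, $b(0)=d$ and $R_\pm(r)=O(|r|^3)$ as $r\to0$, such that the following hold.
\begin{itemize}
\item[(i)] $\mathcal R(s,t)=k(r)\,(1-r^{2d-2})^{-(n-2)/2}\exp\big(\frac n4[(s+t)^2R_+(r)+(s-t)^2R_-(r)]\big)$.
\item[(ii)] With $A:=(1-r^{2d-2})/(1-r^2)$, we have $s_0^2R_+(r)\le(A-1)/(A+1)$.
\item[(iii)] $P_{s,t}=\ell_x^{d-1}\ell_u+\ell_y^{d-1}\ell_{u'}$ with $u,u'\in\operatorname{span}(x,y)$. If $|r|\le\frac12$ and $|s|,|t|\le3$, then $u=sx+O(|r|)$ and $u'=ty+O(|r|)$.
\item[(iv)] For every $\bar f$ and $\eta>0$, the set of $(s,t)$ for which the least eigenvalues of $H_{P_{s,t}+\bar f}$ at $x$ and at $y$ both lie in $[\eta,2\eta]$ has area at most $\eta^2/b(r)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $y=x\cos\vartheta+x'\sin\vartheta$ with a unit $x'\in x^\perp$ and $0<\vartheta<\pi$. Put $h(\alpha):=f(x\cos\alpha+x'\sin\alpha)$. The components of $g_f(x)$ and $g_f(y)$ in an orthonormal basis of $\{x,y\}^\perp$ form $n-2$ independent pairs, each with correlation $r^{d-1}$, and they are independent of $h$. They contribute the factor $(1-r^{2d-2})^{-(n-2)/2}$.

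We have $n\,\E h(\alpha)h(\alpha')=\cos^d(\alpha-\alpha')$. The derivatives of $\cos^d$ at $\vartheta$ of orders $0$ to $3$ are
\begin{gather*}
K_0=r^d,\qquad K_1=-dr^{d-1}\sin\vartheta,\qquad K_2=dr^{d-2}(d\sin^2\vartheta-1),\\
K_3=dr^{d-3}\sin\vartheta\,(3d-2-d^2\sin^2\vartheta).
\end{gather*}
Define
\[
(X_\pm,Y_\pm,Z_\pm):=\sqrt{n/2}\,\big(h(0)\pm h(\vartheta),\ h'(0)\mp h'(\vartheta),\ h''(0)\pm h''(\vartheta)\big).
\]
The reflection $\alpha\mapsto\vartheta-\alpha$ preserves the law of $h$, fixes one triple and negates the other. So the two triples are independent. Within each of them,
\begin{gather*}
\E X_\pm^2=1\pm K_0,\qquad \E Y_\pm^2=d\pm K_2,\qquad \E X_\pm Y_\pm=\mp K_1,\\
\E X_\pm Z_\pm=-d\pm K_2,\qquad \E Y_\pm Z_\pm=\mp K_3 .
\end{gather*}
The variance of $X_\pm$ given $Y_\pm$ is $V_\pm:=1\pm K_0-K_1^2/(d\pm K_2)$. By nondegeneracy, $V_\pm$ and $d\pm K_2$ are positive. This proves (i), with
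\[
R_\pm:=1-1/V_\pm,\qquad k:=d\,[V_+V_-(d^2-K_2^2)]^{-1/2}.
\]
Since $d\ge3$, we have $V_\pm=1+O(|r|^3)$ and $K_2=O(|r|)$ as $r\to0$.

(ii) If $d$ is even, then $R_+$ is an even function. If $d$ is odd and $r<0$, then $V_+\le1$ and $R_+\le0$. So assume $r\ge0$ and put $z:=r^{d-2}$. Substituting the $K_j$ gives
\[
R_+=\frac{r^d-r^{2d-2}}{1-r^{2d-2}+(d-1)r^{d-2}(1-r^2)}=\frac{z(A-1)}{(1+z)(A+(d-1)z)} .
\]
As $s_0^2=4(d-1)/d$, it suffices to show that
\[
d(1+z)\big(A+(d-1)z\big)-4(d-1)z(A+1)\ge0 .
\]
Now $A=1+r^2+\dots+r^{2d-4}$ lies in $[(d-1)z,\,d-1]$ by the AM--GM inequality. For fixed $z$, the left side is affine in $A$. At the two endpoints it equals $2(d-1)(d-2)z(1-z)$ and $d(d-1)(1-z)^2$, which are nonnegative.

(iii) By uniqueness, $P_{s,t}$ is invariant under the reflection that fixes $x,y$ and negates $\{x,y\}^\perp$. Hence $u,u'\in\operatorname{span}(x,y)$. Their coordinates solve an invertible $4\times4$ linear system that is smooth in $\vartheta$ and does not involve $n$. At $r=0$ the solution is $u=sx$, $u'=ty$.

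(iv) Gaussian regression gives $\E[Z_\pm\mid X_\pm,\,Y_\pm=0]=-b_\pm X_\pm$, where
\[
b_\pm:=\frac{d^2-K_2^2+K_1K_3}{(d\pm K_2)V_\pm}
=\frac{d^2\big[1-r^{2d-4}\big(1+(d-2)\sin^2\vartheta\big)\big]}{(d\pm K_2)V_\pm}.
\]
These numbers are positive, because $r^{2d-4}(1+(d-2)\sin^2\vartheta)\le(1-\sin^4\vartheta)^{d-2}<1$. They equal $d$ at $r=0$. Let $b:=\min(d,b_+,b_-)$.

The form $P_{s,t}$ is the conditional mean of $f$, and by (iii) it depends only on the projection of its argument onto $\operatorname{span}(x,y)$. So $H_{P_{s,t}}(x)$ has the eigenvalue $-\frac12[b_+(s+t)+b_-(s-t)]$ on $x'$ and the eigenvalue $-d\,s$ on $\{x,y\}^\perp$. Consequently
\begin{equation}\label{mono}
H_{P_{s,t}}(x)\preceq-b\,s\,I\qquad\text{whenever }s\ge|t| .
\end{equation}
Let $(s,t)$ be the difference of two elements of the set in (iv). Exchanging the two elements, or the roles of $x$ and $y$, we may assume $s\ge|t|$. Since $P_{s,t}$ is linear in $(s,t)$, \eqref{mono} shows that the two least eigenvalues at $x$ differ by at least $bs$. Thus $s\le\eta/b$, and the set lies in a square of side $\eta/b$.
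\end{proof}

Lemma~\ref{fold} needs a spectral gap and a cubic term of constant size, and these are rare at a fixed point $x$. We make them typical by a change of measure. Let $f,p$ be independent random forms, and use the sum of the Bombieri products on pairs of forms. Fix $0<\beta\le\frac1{20}$ and put $\kappa:=\beta^4/2$. For a unit $v\in x^\perp$, define
\[
S_{x,v}:=\Big(-\tfrac{(1+\beta)\sigma}2\,\ell_x^{d-2}\ell_v^2+\beta\,\ell_x^{d-3}\ell_v^3,\ \ \beta\,\ell_x^{d-1}\ell_v\Big)
\]
and
\[
\chi(x):=\E_v\exp\Big(n\langle(f,p),S_{x,v}\rangle-\frac n2\|S_{x,v}\|^2\Big),
\]
where $\E_v$ is the average over unit $v\in x^\perp$. By \eqref{ip}, for unit $v,w\in x^\perp$ and $q=v^Tw$,
\begin{equation}\label{SS}
\langle S_{x,v},S_{x,w}\rangle=\frac{(1+\beta)^2}2q^2+\beta^2\binom d3^{-1}q^3+\frac{\beta^2}dq\ \le\ \frac{q^2}2+2\beta .
\end{equation}
In particular, $\|S_{x,v}\|^2\le0.6$, and this norm does not depend on $x$ or $v$. We call $x$ \emph{good} if, for some unit eigenvector $v_1$ of $W_f(x)/\sigma$ belonging to $\mu_1$,
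\begin{itemize}
\item[(G1)] $-2-\beta^2\le\mu_1\le-2$ and $\prod_{i\ge2}(\mu_i-\mu_1)\ge e^{n/2}$;
\item[(G2)] $\mu_2-\mu_1\ge\kappa$, $\ \tau_f(x,v_1)\ge\kappa$ and $v_1^Tg_p(x)\ge\kappa$;
\item[(G3)] $\chi(x)\le e^{3\beta n}$, $\ \|f^x\|_*\le L-3$ and $\|p\|_*\le L$.
\end{itemize}
The first component of $S_{x,v}$ is orthogonal to $J_x$. Hence $\chi(x)$ and these conditions depend only on $(f^x,p)$.

\begin{lemma}\label{tilt}
For a fixed $x\in\mS^{n-1}$, we have $\E[\chi(x)\one\{x\text{ is good}\}]\to1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Under the probability measure with density $\chi(x)$, the pair $(f,p)$ is distributed as $(f_0,p_0)+S_{x,v}$. Here $f_0,p_0$ are random forms, $v$ is uniform, and the three are independent. We show that $x$ is good w.h.p.\ under this measure.

We have $W_f(x)/\sigma=M-(1+\beta)vv^T$ with $M$ a GOE matrix. By Theorem~\ref{rmt}, $\mu_1$ tends to $\mu_*:=-2-\beta^2/(1+\beta)$. By interlacing, the other eigenvalues lie in $[-2-o(1),2+o(1)]$ and have the limit law $\mu_{sc}$. Hence $\mu_2-\mu_1\ge\beta^2/2$ w.h.p., and $\frac1n\sum_{i\ge2}\log(\mu_i-\mu_1)\to\Omega(\mu_*)>\frac12$ in probability. This gives (G1) and the first part of (G2).

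Choose the sign of $v_1$ so that $v^Tv_1\ge0$. The identity $\mu_1=v_1^TMv_1-(1+\beta)(v^Tv_1)^2$ shows that $v^Tv_1\ge\beta/2$ w.h.p. The vector $v_1$ is independent of $\tau_{f_0}(x,\cdot)$ and $p_0$. Therefore, with errors that tend to zero in probability,
\[
\tau_f(x,v_1)=6\beta(v^Tv_1)^3+o(1),\qquad v_1^Tg_p(x)=\beta\,v^Tv_1+o(1).
\]
This completes (G2).

As $\dim J_x=n$, we have $\|f_0-f_0^x\|\le2$ w.h.p. So the two norm bounds in (G3) follow from \eqref{L} and $\|S_{x,v}\|\le1$. Finally, the new measure gives the event $\chi(x)>e^{3\beta n}$ probability at most $e^{-3\beta n}\,\E\chi(x)^2$. By \eqref{SS},
\[
\E\chi(x)^2=\E_{v,w}\,e^{n\langle S_{x,v},S_{x,w}\rangle}\le e^{2\beta n}\sqrt n\int_{-1}^1e^{nq^2/2}(1-q^2)^{(n-4)/2}\dd q=O(\sqrt n)\,e^{2\beta n}.
\]
So this probability tends to zero.
\end{proof}

Given $\eta>0$, call $x$ \emph{marked} if it is good, $g_f(x)=0$ and $\eta\le\lambda_1(x)\le2\eta$. Suppose $\eta$ is small enough in terms of $d$ and $\beta$. By \eqref{shift} and (G1), a marked point then satisfies
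\begin{equation}\label{window}
-s_0(1+\beta^2)\le f(x)\le-s_0 .
\end{equation}
In particular, $|f(x)|\le3$ and $\|f\|_*=\|f^x+f(x)\ell_x^d\|_*\le L$. So Lemma~\ref{fold} applies at every marked point.

\begin{prop}\label{exist}
Fix $0<a<\theta$ and $0<\delta<\theta-a$, and let $\eta=e^{-an/2}$. If $\beta$ is small enough in terms of $d$ and $\delta$, then w.h.p.\ there are at least $e^{(\theta-a-\delta)n}$ marked points.
\end{prop}

\begin{proof}
Let $\varphi$ be the density of $N(0,1/n)$. Give each marked point the weight
\[
\omega(x):=\frac{d\,\chi(x)}{\eta\,N_n\,\varphi(f(x))\det H_f(x)},
\]
and let $\mathcal Z$ be the total weight. By (G1), $\det H_f(x)\ge\eta\,\sigma^{n-2}e^{n/2}$. By \eqref{window}, $\varphi(f(x))\ge e^{-n(s_0^2/2+5\beta^2)}$. Together with (G3) and \eqref{Nn}, these bounds give
\begin{equation}\label{wmax}
\omega(x)\le e^{-(\theta-a-4\beta)n}.
\end{equation}
Take $4\beta<\delta$. It then suffices to prove that $\mathcal Z\to1$ in probability.

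In the Kac--Rice formula for $\E\mathcal Z$, the factors $\det H_f(x)$, $N_n$ and $\varphi$ cancel. Given $(f^x,p)$, the condition $\eta\le\lambda_1(x)\le2\eta$ defines an interval of length $\eta/d$ for $f(x)$. So Lemma~\ref{tilt} gives
\[
\E\mathcal Z=\E[\chi(x)\one\{x\text{ is good}\}]\to1 .
\]
It remains to show that $\limsup\E\mathcal Z^2\le1$.

By \eqref{wmax}, the pairs of marked points with $y=\pm x$ contribute $o(1)$ to $\E\mathcal Z^2$. Every other marked pair satisfies $|x^Ty|\le r_1$ for some $r_1=r_1(d,\beta)<1$. Indeed, $y$ is bounded away from $x$ by Lemma~\ref{fold}(ii). So is $-y$: for even $d$ it is an SONC point, and for odd $d$ we have $f(-y)-f(x)\ge2s_0$ while $f$ is $O(1)$-Lipschitz. By Theorem~\ref{KR}, these pairs contribute $\E_{x,y}[\Gamma\,\one\{|r|\le r_1\}]$. Here $x,y$ are independent uniform points of the sphere, $r=x^Ty$, and
\[
\Gamma:=\frac{d^2}{\eta^2}\ \E_{\bar f,p}\iint\mathcal R(s,t)\,\chi(x)\chi(y)\,\one\{x,y\text{ are marked}\}\dd s\dd t,
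\]
with the integrand evaluated at $f=P_{s,t}+\bar f$. Only values $s,t$ in the interval \eqref{window} contribute. We split the range of $|r|$ at a constant $r_0=r_0(d)\le\frac12$, which is chosen in the first case.

\medskip
(1) Suppose $|r|\le r_0$. For unit $v\in x^\perp$ and $w\in y^\perp$, write $S=S_{x,v}$ and $S'=S_{y,w}$. Let $\nu\ge|r|$ be the operator norm of the $2\times2$ matrix $G:=[x\ v]^T[y\ w]$. The tensors in $S$ and $S'$ lie in the $d$th tensor powers of $\operatorname{span}(x,v)$ and $\operatorname{span}(y,w)$, respectively. Hence $\langle S,S'\rangle\le0.6\,\nu^d\le0.6\,\nu^3$.

Let $S_1$ be the first component of $S$. It is orthogonal to $J_x$, and the projection of $y$ onto $\operatorname{span}(x,v)$ has length at most $\nu$. So Lemma~\ref{two}(iii) gives
\[
\langle P_{s,t},S_1\rangle=t\,S_1(y)+T_{S_1}(y,\dots,y,u'-ty)=O(|r|\nu^2+\beta\nu^3).
\]
The same holds for $S'$. By Lemma~\ref{two}(i), $\log(\mathcal R(s,t)/k(r))=O(n|r|^3)$. Hence there is $C_1>0$, depending only on $d$, such that
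\[
\mathcal R(s,t)\chi(x)\chi(y)\le k(r)\,\E_{v,w}\Big[e^{nC_1(|r|+\beta\nu)\nu^2}\,e^{n\langle(\bar f,p),\,S+S'\rangle-n\|S\|^2}\Big].
\]
The right side does not depend on $(s,t)$, so we can integrate over $(s,t)$ by Lemma~\ref{two}(iv). Since $\bar f$ is a projection of a random form, the last exponential has expectation at most $\exp(\frac n2\|S+S'\|^2-n\|S\|^2)=e^{n\langle S,S'\rangle}$. We obtain
\begin{equation}\label{near}
\Gamma\le\E_{v,w}\Big[\frac{k(r)\,d^2}{b(r)^2}\exp\Big(n\big[0.6\,\nu^3+C_1(|r|+\beta\nu)\nu^2\big]\Big)\Big].
\end{equation}
Fix $r_0:=\min(\frac12,\,0.02/C_1)$ and require $\beta\le r_0$. As $0.6\,\nu^3\le0.36\,\nu^2+\nu^4/4$, the exponent in \eqref{near} is at most $n(0.4\,\nu^2+\nu^4/4)$.

When $x,y,v,w$ are all averaged, $G$ is distributed as a $2\times2$ block of a Haar orthogonal matrix. Its density on $\{\nu\le1\}$ is $\frac{(n-2)(n-3)}{4\pi^2}\det(I-G^TG)^{(n-5)/2}$; see \cite[Chapter 7]{Eat89}. So the density of $G':=\sqrt n\,G$ converges pointwise to the standard Gaussian density on $\mR^{2\times2}$, and it is at most
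\[
(1-\nu^2)^{(n-5)/2}\le e^4\,e^{-n(\nu^2/2+\nu^4/4)} .
\]
For fixed $G'$, the quantity averaged in \eqref{near} tends to $1$. Its product with the density is $O(e^{-0.1\|G'\|^2})$, where $\|G'\|=\sqrt n\,\nu$. By dominated convergence, this case contributes at most $1+o(1)$.

\medskip
(2) Suppose $r_0<|r|\le r_1$. Here we use the bound $\chi(x)\chi(y)\le e^{6\beta n}$ from (G3). By \eqref{window}, the inequalities $R_\pm<1$ and Lemma~\ref{two}(ii),
\[
\tfrac14\big[(s+t)^2R_++(s-t)^2R_-\big]\le s_0^2R_++10\beta^2\le\frac{A-1}{A+1}+\beta .
\]
The functions $k$ and $1/b$ are bounded on $[-r_1,r_1]$, and the density of $r$ is at most $\sqrt n\,(1-r^2)^{(n-3)/2}$. By parts (i) and (iv) of Lemma~\ref{two}, this case contributes at most
\[
O(\sqrt n)\sup_{r_0\le|r|<1}e^{n(7\beta-j(A))},\qquad j(A):=\frac12\log A-\frac{A-1}{A+1}.
\]
We have $j(1)=0$ and $j'(A)=\frac{(A-1)^2}{2A(A+1)^2}$. Since $A\ge1+r_0^2$, it follows that $j(A)\ge j(1+r_0^2)>0$. So the contribution tends to zero if $7\beta<j(1+r_0^2)$.
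\end{proof}

We can now prove the threshold. Note that $\theta=j(d-1)$, which confirms that $\theta>0$.

\begin{thm}\label{main}
Fix $d\ge3$ and $a>0$. Let $f$ be the random form \eqref{model}, and let $\theta$ and $\eps=e^{-an}$ be as in \eqref{theta}.
\begin{itemize}
\item[(i)] If $a>\theta$, then w.h.p.\ every $\eps$-SONC point of \eqref{pop} lies within distance $\sqrt\eps$ of an SOSC point.
\item[(ii)] If $a<\theta$ and $0<\delta<\theta-a$, then there is $c=c(d,a,\delta)>0$ such that w.h.p.\ there exist at least $e^{(\theta-a-\delta)n}$ points $x\in\mS^{n-1}$, at mutual distances at least $c$, that satisfy
\begin{equation}\label{fake}
\|g_f(x)\|\le\eps,\qquad H_f(x)\succ0,\qquad\|x-y\|\ge c\ \text{ for every FONC point }y .
\end{equation}
\item[(iii)] The exponent in (ii) is optimal. If $a<\theta$ and $c,\delta>0$ are fixed, then w.h.p.\ every set of points satisfying \eqref{fake}, at mutual distances at least $c$, has at most $e^{(\theta-a+\delta)n}$ elements.
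\end{itemize}
\end{thm}

\begin{proof}
We prove (i) and (iii) together. Suppose $\|f\|_*\le L$, $\|g_f(x)\|\le\eps$ and $\lambda_1(x)\ge C_0\sqrt\eps$, where $C_0=C_0(d)\ge1$ is large. For $u\in x^\perp$ with $\|u\|=\sqrt\eps$, Taylor's formula gives
\[
\psi_f(u)-\psi_f(0)\ge\big(C_0/2-O(1)\big)\eps^{3/2}>0 .
\]
So there is a local minimizer within distance $\sqrt\eps$ of $x$. It is an SOSC point, because $\lambda_1$ is $O(1)$-Lipschitz.

Hence an $\eps$-SONC point with no SOSC point within distance $\sqrt\eps$ has $|\lambda_1(x)|\le C_0\sqrt\eps$. For any fixed $a'\in(0,a)$ and large $n$, such a point is $e^{-a'n}$-degenerate. Now apply Lemma~\ref{first}, Markov's inequality and \eqref{L}. A choice $a'>\theta$ gives (i), and a choice $a'>a-\delta$ gives (iii).

For (ii), apply Proposition~\ref{exist} with $a+\delta/2$ and $\delta/2$ in place of $a$ and $\delta$. Thus $\eta^2=e^{-\delta n/2}\eps$, and w.h.p.\ the pair $(f,p)$ has at least $e^{(\theta-a-\delta)n}$ marked points. With $\zeta=17\eta^2/\kappa^2$, put
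\[
\hat f:=\frac{f+\zeta p}{\sqrt{1+\zeta^2}} .
\]
At a marked point $x$, for large $n$, we have $\|g_{\hat f}(x)\|=O(\eta^2)\le\eps$ and $H_{\hat f}(x)\succeq\frac\eta2I$. By Lemma~\ref{fold}, the marked points are at distance at least $c$ from one another and from all FONC points of $\hat f$. So (ii) holds for $\hat f$, which has the same law as $f$.
\end{proof}

The same estimates determine the two quantities defined in the introduction.

\begin{corollary}\label{cor}
For a random form of fixed degree $d\ge3$, as $n\to\infty$,
\[
\frac1n\log\gamma(f)\to-\frac\theta2\qquad\text{and}\qquad\frac1n\log\rho(f)\to-\theta\qquad\text{in probability}.
\]
\end{corollary}

\begin{proof}
Let $0<a<\theta$. By Proposition~\ref{exist}, w.h.p.\ there is a marked point with $\eta=e^{-an/2}$. Then $\gamma(f)\le2e^{-an/2}$, and $\rho(f)=O(e^{-an})$ by Lemma~\ref{fold}(iii).

Let $a>\theta$ and $\eps=e^{-an}$. By Lemma~\ref{first} and \eqref{L}, w.h.p.\ there is no $\eps$-degenerate point. Then $\gamma(f)\ge\sqrt\eps$. Suppose $f+q$ has an SONC point $x$ that is not a local minimizer. Then $g_{f+q}(x)=0$, and the least eigenvalue of $H_{f+q}(x)$ is zero. For $f$ itself, this gives $\|g_f(x)\|\le d\|q\|$ and $|\lambda_1(x)|\le d^2\|q\|$. As $x$ is not $\eps$-degenerate, $\|q\|\ge\eps/d^2$. Hence $\rho(f)\ge\eps/d^2$.
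\end{proof}

The functions $\gamma$ and $\rho$ are positively homogeneous, and $\|f\|$ is of order $n^{(d-1)/2}$ w.h.p. So Corollary~\ref{cor} also holds for a form drawn uniformly from the unit sphere of the Bombieri norm.

Finally, the assumption $d\ge3$ cannot be dropped, as the following elementary estimate shows.

\begin{lemma}
Let $f=\frac12x^TQx$, where $Q$ is symmetric with eigenvalues $\alpha_1<\alpha_2\le\dots\le\alpha_n$. If $\sqrt\eps+\eps\le(\alpha_2-\alpha_1)/2$, then every $\eps$-SONC point of \eqref{pop} lies within distance $3\eps/(\alpha_2-\alpha_1)$ of a global minimizer.
\end{lemma}

\begin{proof}
Let $x$ be an $\eps$-SONC point and put $\lambda:=x^TQx$. In the decomposition $\mR x\oplus x^\perp$,
\[
Q-\lambda I=\begin{bmatrix}0&g_f(x)^T\\ g_f(x)&H_f(x)\end{bmatrix}\succeq-(\sqrt\eps+\eps)I .
\]
Hence $\alpha_i-\lambda\ge(\alpha_2-\alpha_1)/2$ for $i\ge2$. Let $v$ be a unit eigenvector for $\alpha_1$. Since $\|(Q-\lambda I)x\|\le\eps$, the component of $x$ orthogonal to $v$ has norm at most $2\eps/(\alpha_2-\alpha_1)$. The distance from $x$ to the nearer of the minimizers $\pm v$ is at most $\sqrt2$ times this norm.
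\end{proof}

For a random quadratic form, the gap $\alpha_2-\alpha_1$ is of order $n^{-2/3}$ in probability \cite{RRV11}. So the tolerance $\eps=n^{-2}$ suffices w.h.p.\ when $d=2$, whereas by Theorem~\ref{main} no inverse polynomial tolerance suffices when $d\ge3$.

\begin{thebibliography}{99}

\bibitem{ASS17} H. Abo, A. Seigal, B. Sturmfels: Eigenconfigurations of tensors. Contemp. Math. 685, 1--25 (2017)

\bibitem{AP04} D. Achlioptas, Y. Peres: The threshold for random $k$-SAT is $2^k\log2-O(k)$. J. Amer. Math. Soc. 17, 947--973 (2004)

\bibitem{ABC13} A. Auffinger, G. Ben Arous, J. \v{C}ern\'y: Random matrices and complexity of spin glasses. Comm. Pure Appl. Math. 66, 165--201 (2013)

\bibitem{AW09} J.-M. Aza\"is, M. Wschebor: Level Sets and Extrema of Random Processes and Fields. Wiley (2009)

\bibitem{BG97} G. Ben Arous, A. Guionnet: Large deviations for Wigner's law and Voiculescu's non-commutative entropy. Probab. Theory Related Fields 108, 517--542 (1997)

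\bibitem{BN11} F. Benaych-Georges, R. R. Nadakuditi: The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math. 227, 494--521 (2011)

\bibitem{BCL08} P. B\"urgisser, F. Cucker, M. Lotz: The probability that a slightly perturbed numerical analysis problem is difficult. Math. Comp. 77, 1559--1583 (2008)

\bibitem{Eat89} M. L. Eaton: Group Invariance Applications in Statistics. Institute of Mathematical Statistics (1989)

\bibitem{GHJY15} R. Ge, F. Huang, C. Jin, Y. Yuan: Escaping from saddle points: online stochastic gradient for tensor decomposition. Conference on Learning Theory (2015)

\bibitem{Hu21} S. Hu: Nondegeneracy of eigenvectors and singular vector tuples of tensors. arXiv:2104.05900 (2021)

\bibitem{Hua23} L. Huang: Optimality conditions for homogeneous polynomial optimization on the unit sphere. Optim. Lett. 17 (2023)

\bibitem{Hua26} L. Huang: Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930 (2026)

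\bibitem{KD24} J. Kent-Dobias: Conditioning the complexity of random landscapes on marginal optima. arXiv:2407.02082 (2024)

\bibitem{Las22} J. B. Lasserre: Homogeneous polynomials and spurious local minima on the unit sphere. Optim. Lett. 16 (2022)

\bibitem{Las26} J. B. Lasserre: Benign cubic and quartic forms on the sphere. arXiv:2610.31403 (2026)

\bibitem{MRZ17} A. Montanari, D. Reichman, O. Zeitouni: On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. IEEE Trans. Inform. Theory 63 (2017)

\bibitem{NP06} Y. Nesterov, B. T. Polyak: Cubic regularization of Newton method and its global performance. Math. Program. 108, 177--205 (2006)

\bibitem{RRV11} J. Ram\'irez, B. Rider, B. Vir\'ag: Beta ensembles, stochastic Airy spectrum, and a diffusion. J. Amer. Math. Soc. 24, 919--944 (2011)

\bibitem{Sel24} M. Sellke: On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728 (2024)

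\bibitem{Sub17} E. Subag: The complexity of spherical $p$-spin models: a second moment approach. Ann. Probab. 45, 3385--3450 (2017). Numbering as in arXiv:1504.02251

\end{thebibliography}

\end{document}
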